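\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\operatorname{Im}}
\newcommand{\R}{\operatorname{Re}}
\newcommand{\T}{\operatorname{Tr}}
\newcommand{\E}{{\bf E}\,}
\newcommand{\ii}{{\rm i}}
\newcommand{\la}{\lambda}
\newcommand{\ze}{\zeta}
\newcommand{\om}{\omega}
\newcommand{\vr}{\varrho}

\begin{document}

\title{ON THE SMOOTHED EIGENVALUE DENSITY\\
OF REAL WISHART MATRICES IN THE BULK:\\ A SHORT PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short self-contained proof of two theorems of Boutet de Monvel
and Khorunzhy on real Gaussian sample covariance matrices with
proportional dimensions. At a point inside the Marchenko--Pastur
interval, the eigenvalue density smoothed on the scale $N^{-\alpha}$,
$0<\alpha<1$, converges almost surely and has Gaussian fluctuations.
Both facts follow from one integration by parts formula whose
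coefficients are bounded for every realization of the matrix.
\end{abstract}

Since the work of Wigner \cite{W} and Dyson \cite{D}, the spectrum of a
large random matrix has been studied on several scales. The distribution
of the eigenvalues as a whole depends on the ensemble. Their fluctuations
in a short interval are expected to depend only on its symmetry type.

Let $A_N$ be a real symmetric $N\times N$ matrix with eigenvalues
$\la_1^{(N)},\dots,\la_N^{(N)}$ and resolvent $G(z)=(A_N-z)^{-1}$.
One can select a scale by means of the smoothed eigenvalue density
\[
R_N^{(\alpha)}(\la)=\frac1N\sum_{j=1}^N
\frac{N^{\alpha}}{1+N^{2\alpha}(\la-\la_j^{(N)})^2}
=\frac1N\I\T G(\la+\ii N^{-\alpha}). \tag{1}
\]
The values $\alpha=0$ and $\alpha=1$ correspond to the global and the
local regimes, and the values in between to the mesoscopic one. The
difficulty in the mesoscopic regime is that the trivial bound
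$\|G(z)\|\le|\I z|^{-1}$ costs a power of $N$ each time it is used.

Boutet de Monvel and Khorunzhy studied (1) for the Gaussian orthogonal
ensemble \cite{BK1} and, for small $\alpha$, for Wigner matrices
\cite{BK2}. In \cite{BK3} they stated the corresponding theorems, with an
outline of the method, for the ensemble
\[
H_{m,N}(x,y)=\frac1N\sum_{\mu=1}^m\xi_\mu(x)\xi_\mu(y),
\qquad x,y=1,\dots,N, \tag{2}
\]
where the $\xi_\mu(x)$ are independent real Gaussian variables with mean
zero and variance $u^2>0$. Our purpose is to prove these theorems in full
by an elementary argument. We write $R_{m,N}^{(\alpha)}$ for the
function (1) of the matrix (2).

\vskip 0.5cm
{\bf Theorem 1.} {\it Let $N,m\to\infty$ with $m/N\to c>0$. Let
$0<\alpha<1$ and $u^2(1-\sqrt c)^2<\la<u^2(1+\sqrt c)^2$. Then, with
probability 1, $R_{m,N}^{(\alpha)}(\la)$ tends to}
\[
\pi\vr_c(\la)=\frac1{2\la u^2}\sqrt{4cu^4-[\la-(1+c)u^2]^2}. \tag{3}
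\]

\vskip 0.3cm
{\bf Theorem 2.} {\it Under the same assumptions, fix real numbers
$\tau_1,\dots,\tau_k$ and put
\[
\gamma(j)=N^{1-\alpha}\left[R_{m,N}^{(\alpha)}(\la+\tau_jN^{-\alpha})
-\E R_{m,N}^{(\alpha)}(\la+\tau_jN^{-\alpha})\right].
\]
Then $(\gamma(1),\dots,\gamma(k))$ converges in distribution to the
centered Gaussian vector with covariance}
\[
C(\tau_j,\tau_l)=\frac{4-(\tau_j-\tau_l)^2}{[4+(\tau_j-\tau_l)^2]^2}.
\tag{4}
\]

\vskip 0.2cm
{\it Remarks.} The function $\vr_c$ is the Marchenko--Pastur density
\cite{MP}. The arXiv text of \cite{BK3} has $1+cu^2$ in place of
$(1+c)u^2$ in (3); this is a misprint, as the endpoints of the interval
show. The proof below also gives Theorem 2 with $N^{-\alpha}$ replaced by
any sequence $\eta\to0$ such that $N\eta\to\infty$. It gives Theorem 1
for such a sequence if $N\eta/\log N\to\infty$.

\vskip 0.3cm
Let us compare our argument with the earlier ones. The method outlined in
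\cite{BK3} uses a system of relations for the moments of $\T G$, and
needs more of these relations as $\alpha$ approaches 1. Later proofs of
mesoscopic central limit theorems have two stages. First one proves a
local law, that is, a quantitative form of Theorem 1; see
\cite{BEKYY,SW} for sample covariance and Laguerre ensembles. Then one
uses this law to estimate the error terms in an equation for the
fluctuations. This is done in \cite{HK} for Wigner matrices and in
\cite{LSX} for sample covariance matrices, without assuming that the
entries are Gaussian.

The shortest route known to us, and the closest to ours, is the one
developed for $\beta$-ensembles. Bourgade, Mody and Pain \cite{BMP}
obtain an optimal local law directly from the loop equations. They bound
the moments of a quadratic polynomial in $\T G$ by means of Young's
inequality, and then apply a stability lemma for the quadratic equation.
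This scheme is also followed in the recent papers \cite{BSZ,DLP}. The
central limit theorem requires a further argument, based on the loop
equations \cite{BL} or on Stein's method \cite{DLP,LLW}, in which the
term quadratic in the fluctuations is an error to be estimated.

We do not estimate the quadratic polynomial. We factor it and cancel one
of the factors. In the bulk, one root of the polynomial lies in the lower
half-plane, while its random argument always lies in the upper one. The
corresponding factor never vanishes, so its reciprocal can be included in
the test function of the loop equation. The result is an exact identity
\[
\E\{S\phi(S)\}=\E\{a\,\phi(S)+b\,\phi'(S)\}
\]
for the fluctuation $S$ itself. The same factor dominates all the other
terms, so $a$ and $b$ are bounded by a nonrandom constant. Their
boundedness gives Theorem 1, and their limits give Theorem 2. There is no
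recursion over moments or scales, no stability lemma, and no exceptional
event. We use no result of random matrix theory, not even the
Marchenko--Pastur theorem.

The cancellation is the only step for which we know no earlier source.
The loop equation (14) below is standard; see \cite{FRW,LP} for the
Wishart case. The position of the two roots and the estimate of resolvent
traces by an imaginary part are familiar from proofs of local laws, in
particular \cite{BMP}. The passage from an identity of the above type to
a Gaussian limit is Stein's idea \cite{S}, which we apply to the
characteristic function as in \cite{LP}. Its use for exponential bounds
follows Chatterjee \cite{C}. Our argument needs Gaussian entries and a
point $\la$ in the bulk, so it does not replace the more general results
cited above.

\vskip 0.3cm
Let us turn to the proof. Dividing the matrix, the point $\la$ and the
scale $\eta=N^{-\alpha}$ by $u^2$ multiplies (1) by $u^2$ and does not
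change $\gamma(j)$. We may therefore take $u=1$, provided we allow any
scale $\eta=\eta_N>0$ with
\[
\eta\to0,\qquad N\eta\to\infty. \tag{5}
\]
Then $H=H_{m,N}=YY^T$, where the $N\times m$ matrix $Y$ has independent
centered Gaussian entries of variance $1/N$. Put $c_N=m/N$.

Fix a closed rectangle $U$ in the open upper half-plane. We write
$z=\la+\eta\ze$ and $z'=\la+\eta\ze'$, where $\ze\in U$, and either
$\ze'$ or $\bar\ze'$ is in $U$. Throughout, $N$ is large and $c_N$ is
close to $c$. The letter $M$ denotes constants that do not depend on
$m$, $N$, $Y$ or the points of $U$.

Let $g=N^{-1}\T G(z)$, and define
\[
h(\ze)=\frac1N\T HG(z)=1+zg, \tag{6}
\]
\[
K(\ze,\ze')=\frac{\eta^2}N\T HG(z)G(z')^2
=\frac{\partial}{\partial\ze'}\,\frac{h(\ze')-h(\ze)}{\ze'-\ze}. \tag{7}
\]
The function $h$ is holomorphic off the real axis, and
$h'(\ze)=\eta N^{-1}\T HG(z)^2$. The second equality in (7) follows from
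$G(z')-G(z)=(z'-z)G(z)G(z')$.

The roots of the polynomial $w^2+(z-1-c_N)w+c_N$ are
\[
\om_\pm=\tfrac12\Big(1+c_N-z\pm\ii\sqrt{4c_N-(z-1-c_N)^2}\Big). \tag{8}
\]
By the assumption on $\la$, the expression under the root tends to a
positive number, and we take the principal branch. Uniformly in
$\ze\in U$,
\[
\om_+\to\om,\qquad \om_-\to\bar\om,\qquad\hbox{where}\quad
\om=\tfrac12(1+c-\la)+\ii\pi\la\vr_c(\la).
\]
In particular $\I\om_-\le-\kappa$, where $\kappa=\frac12\I\om>0$. We name
the two factors of the polynomial at $w=h$ as follows:
\[
X(\ze)=\frac{N\eta}z\,(h-\om_+)=N\eta\Big(g-\frac{\om_+-1}z\Big),
\qquad q(\ze)=h-\om_-. \tag{9}
\]
Thus $X(\ze)$ differs from $\eta\T G(z)$ by a nonrandom term.

\vskip 0.5cm
{\bf Lemma 1.} {\it For every matrix $Y$,}
\[
|q(\ze)|\ge\kappa,\qquad |h'(\ze)|+|K(\ze,\ze')|\le M|q(\ze)|. \tag{10}
\]

{\it Proof.} Let $\la_j\ge0$ be the eigenvalues of $H$, and put
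$W=\eta N^{-1}\sum_j\la_j|\la_j-z|^{-2}$. Then $\I h(\ze)=W\I\ze$, so
\[
|q(\ze)|\ge\I q(\ze)\ge W\I\ze+\kappa .
\]
On the other hand, $|h'(\ze)|\le W$. Since
$|\la_j-z|\le|\la_j-z'|+\eta|\ze-\ze'|$ and
$|\la_j-z'|\ge\eta|\I\ze'|$, we also have
\[
|K(\ze,\ze')|\le W\max_j\frac{\eta|\la_j-z|}{|\la_j-z'|^2}
\le W\Big(\frac1{|\I\ze'|}+\frac{|\ze-\ze'|}{|\I\ze'|^2}\Big)\le MW.
\qquad\square
\]

\vskip 0.3cm
Now fix complex numbers $t_1,\dots,t_k$, on which $M$ may also depend.
For $\ze_1,\dots,\ze_k\in U$ and $z_j=\la+\eta\ze_j$, consider the real
random variables $S=\R\sum_jt_jX(\ze_j)$ and
\[
a=\R\sum_jt_j\left[-\frac{h'(\ze_j)}{q(\ze_j)}
+\frac{2z_j}{N\eta}\,\frac{K(\ze_j,\ze_j)}{q(\ze_j)^2}\right], \tag{11}
\]
\[
b=-\R\sum_{j,l}t_j\,
\frac{t_lK(\ze_j,\ze_l)+\bar t_lK(\ze_j,\bar\ze_l)}{q(\ze_j)}. \tag{12}
\]

\vskip 0.3cm
{\bf Lemma 2.} {\it We have $|a|\le M$ and $|b|\le M$ for every $Y$. For
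every smooth function $\phi:\mathbb R\to\mathbb C$,}
\[
\E\{S\phi(S)\}=\E\{a\,\phi(S)+b\,\phi'(S)\}. \tag{13}
\]

{\it Proof.} The bounds follow from (10) and (5). To prove (13), fix
$\ze\in U$ and write $G=G(z)$. Let $\partial_{x\mu}$ be the derivative
with respect to $Y(x,\mu)$, and put
\[
V=GY,\qquad D=\frac\eta N\sum_{x,\mu}V(x,\mu)\,\partial_{x\mu}.
\]
We have $\partial_{x\mu}H=e_xy_\mu^T+y_\mu e_x^T$, where $y_\mu$ is the
$\mu$th column of $Y$ and $e_x$ is the $x$th coordinate vector. Hence
\[
\partial_{x\mu}V(x,\mu)=G(x,x)-G(x,x)\,y_\mu^TGy_\mu-V(x,\mu)^2 .
\]
Since $G^T=G$, summation over $x$ and $\mu$ gives
\[
\sum_{x,\mu}\partial_{x\mu}V(x,\mu)=N^2(c_Ng-gh)-\T HG^2,
\qquad \sum_{x,\mu}Y(x,\mu)V(x,\mu)=Nh .
\]
Let $F$ be a smooth complex function of $Y$ that grows at most
polynomially, together with its first derivatives. Apply the Gaussian
formula $N\E\{Y(x,\mu)\Psi\}=\E\{\partial_{x\mu}\Psi\}$ to
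$\Psi=V(x,\mu)F$ and sum over $x$ and $\mu$. We obtain
\[
\E\big\{\big[N^2(h+gh-c_Ng)+\T HG^2\big]F\big\}=\frac N\eta\,\E\{DF\}.
\]
By (6) and (8),
\[
z(h+gh-c_Ng)=h^2+(z-1-c_N)h+c_N=(h-\om_+)(h-\om_-).
\]
In the notation (9), we have therefore proved the loop equation
\[
\E\big\{[X(\ze)q(\ze)+h'(\ze)]F\big\}=\E\{DF\}. \tag{14}
\]

Next, $DH=\eta N^{-1}(VY^T+YV^T)=2\eta N^{-1}HG$. It follows that
$D[\eta\T G(z')]=-2K(\ze,\ze')$, and hence
\[
Dq(\ze)=-\frac{2z}{N\eta}K(\ze,\ze),\qquad
DS=-\sum_l\big[t_lK(\ze,\ze_l)+\bar t_lK(\ze,\bar\ze_l)\big]. \tag{15}
\]
Now take $F=\phi(S)/q(\ze)$ in (14). This function is admissible: we have
$|q|\ge\kappa$, and for fixed $m$ and $N$ the traces of the resolvents
are bounded and their derivatives grow at most linearly in $Y$. The
factor $q$ cancels, and we get
\[
\E\{X(\ze)\phi(S)\}
=\E\Big\{\Big(-\frac{h'}q-\frac{Dq}{q^2}\Big)\phi(S)
+\frac{DS}q\,\phi'(S)\Big\}.
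\]
Insert (15), put $\ze=\ze_j$, multiply by $t_j$ and sum over $j$. For
real $\phi$, the real part of the resulting equality is (13). The case of
complex $\phi$ follows by linearity. \hfill$\square$

\vskip 0.5cm
{\bf Proof of Theorem 1.} Let $L(s)=\E e^{sS}$ for $0\le s\le1$. By
Lemma 2,
\[
L'(s)=\E\{(a+sb)e^{sS}\}\le2ML(s),
\]
so $\E e^S\le e^{2M}$. Apply this with $k=1$ and $t_1=\pm1,\pm\ii$. One of
the four numbers $\R\,t_1X(\ze)$ is at least $|X(\ze)|/2$, and so
\[
\sup_{\ze\in U}\E e^{|X(\ze)|/2}\le4e^{2M}. \tag{16}
\]
Take $U$ containing $\ze=\ii$, so that $\I g$ is the smoothed density at
$\la$. By (9), (16) and Markov's inequality, for every $\varepsilon>0$,
\[
{\bf P}\Big\{\Big|g-\frac{\om_+-1}z\Big|>\varepsilon\Big\}
\le4e^{2M}e^{-\varepsilon N\eta/2}.
\]
If $N\eta/\log N\to\infty$, and in particular if
$\eta=u^{-2}N^{-\alpha}$, the right-hand side is summable over all pairs
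$(m,N)$ with $m\le(c+1)N$. Since
$\I[(\om_+-1)/z]\to\la^{-1}\I\om=\pi\vr_c(\la)$, the Borel--Cantelli
lemma completes the proof. \hfill$\square$

\vskip 0.5cm
{\bf Proof of Theorem 2.} Put $\ze_j=\tau_j+\ii$, and choose $U$ with
these points in its interior. Take $t_j=-\ii\theta_j$ with arbitrary real
$\theta_j$. Then $S-\E S=\sum_j\theta_j\gamma(j)$.

We first find the limits of $a$ and $b$. Since
$h-\om_+=zX/(N\eta)$, the bound (16) shows that
$\sup_{\ze\in U}\E|h(\ze)-\om|\to0$. By Cauchy's formula on the boundary
of $U$, also $\E|h'|\to0$ and $\E|h''|\to0$, uniformly on compact subsets
of the interior. Using (7), (9) and $h(\bar\ze)=\overline{h(\ze)}$, we
obtain the following limits in probability:
\begin{gather*}
q(\ze_j)\to\om-\bar\om,\qquad
K(\ze_j,\ze_l)=\int_0^1r\,h''\big(\ze_j+r(\ze_l-\ze_j)\big)\,dr\to0,\\
K(\ze_j,\bar\ze_l)=\frac{h'(\bar\ze_l)}{\bar\ze_l-\ze_j}
+\frac{h(\ze_j)-h(\bar\ze_l)}{(\ze_j-\bar\ze_l)^2}
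\to\frac{\om-\bar\om}{(\ze_j-\bar\ze_l)^2}.
\end{gather*}
The nonzero number $\om-\bar\om$ cancels in (12), which is why (4) does
not depend on $\la$ or $c$. We conclude that $a\to0$ and
\[
b\to\sigma^2:=-\sum_{j,l}\theta_j\theta_l\,
\R\frac1{(\tau_j-\tau_l+2\ii)^2}
=\sum_{j,l}\theta_j\theta_l\,C(\tau_j,\tau_l)
\]
in probability. Both limits hold in $L^1$, because $a$ and $b$ are
bounded.

Let $\psi(s)=\E e^{\ii sS}$ for real $s$. By (13),
$\psi'(s)=\E\{(\ii a-sb)e^{\ii sS}\}$, and therefore
\[
|\psi'(s)+\sigma^2s\,\psi(s)|\le\E|a|+|s|\,\E|b-\sigma^2| .
\]
Thus the derivative of $e^{\sigma^2s^2/2}\psi(s)$ tends to zero uniformly
on bounded intervals. As $\psi(0)=1$, we get
$\psi(s)\to e^{-\sigma^2s^2/2}$. Finally, (13) with $\phi=1$ gives
$\E S=\E a\to0$. Hence
\[
\E\exp\Big\{\ii\sum_j\theta_j\gamma(j)\Big\}=e^{-\ii\E S}\,\psi(1)
\to\exp\Big\{-\frac12\sum_{j,l}\theta_j\theta_l\,C(\tau_j,\tau_l)\Big\}
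\]
for all real $\theta_1,\dots,\theta_k$, and the theorem follows from
L\'evy's continuity theorem. \hfill$\square$

\end{document}
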